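# Unforeseen Vertices and Separate Specification in Credal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a convex set of conditional probability tables is multiplied by a marginal credal set and the result is made convex, conditioning may return tables that were never specified. We determine when this happens and how large the effect is, for finite variables and strictly positive marginals. No new table appears exactly when the set is separately specified across the level sets of the minimal sufficient statistic of the marginal credal set. In all other cases uncountably many new vertices appear. If the new tables lie within $\varepsilon$ of the set, then the set lies within $(1+o(1))\,\varepsilon\ln(1/\varepsilon)/I$ of one that is separately specified in this sense, as $\varepsilon\to0$. Here $I$ is Chernoff's constant for a sequential testing problem defined by the marginals. Both the logarithm and the constant are optimal for every imprecise marginal credal set. We derive consequences for strictly positive credal networks, including a graphical criterion for conditional independence defined through the vertices of sets of tables.

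## 1 INTRODUCTION

A credal network attaches a set of conditional probabilities to each node of a directed acyclic graph. That set is *separately specified* if the distribution for each parent configuration can be chosen freely of the others. It is *extensive* if it is given as a set of whole tables, whose rows may constrain one another.

Rocha and Cozman [16] noticed a difficulty with extensive sets. In their Example 1, a segment of tables is combined with an interval of marginals, and the joint credal set has a conditional table outside the segment. The convex hull does not alter bounds on joint expectations, but the local model can no longer be read back from the joint one. They offer these "unforeseen" vertices as one reason to prefer separate specification. We ask how general that reason is. *Which extensive sets are free of unforeseen vertices, and which are nearly free of them?*

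Section 2 describes unforeseen tables as the outcome of choosing a table after seeing a noisy signal about the conditioning variable. Section 3 answers the first question for finite variables and strictly positive marginals: rows can remain tied together only if the marginal model fixes the ratio of their probabilities. Section 4 discusses related work.

Section 5 contains the main result, which answers the second question under the same assumptions. The size of the unforeseen tables and the distance from separate specification determine each other up to a logarithm, and we find the optimal constant in each direction.

Section 6 turns to strictly positive networks. If all row sets have nonempty interior, the strong extension returns the local sets if and only if they are separately specified. We also find the graphs on which the second definition of conditional independence in [16] is guaranteed to hold. Proofs of the theorems are in Appendix A.

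## 2 EXTENSIVE CREDAL SETS AND UNFORESEEN TABLES

All variables have finitely many values. We write CH for convex hull, and "vertex" means extreme point.

A *table* $l$ gives a distribution $l_z=l(X|z)$, its *row*, for each value $z$ of $Z$. Through Section 5 we fix a nonempty compact convex set $M=K(Z)$ of **strictly positive** distributions. The letter $L$ denotes a nonempty compact convex set of tables, which may have zero entries. Together they define
$$K(X,Z)=\mathrm{CH}\{p(z)\,l(x|z):p\in M,\ l\in L\}.$$

**Definition 1** *A table is* induced *if it equals $q(X|Z)$ for some $q\in K(X,Z)$. Let $\Phi(L)$ be the convex hull of the induced tables. Members of $\Phi(L)\setminus L$ are* unforeseen, *and $L$ is* stable *if there are none.*

The induced tables form a compact set that contains $L$. Hence $\Phi(L)$ is compact and each of its vertices is induced.

**Example 1** Let $X$ and $Z$ be binary with $p(z_0)\in[0.4,0.6]$. Write a table as $(s_0,s_1)$, where $s_j=l(x_1|z_j)$, and let $L$ be the diagonal $s_0=s_1$. Then $\Phi(L)$ is the lens between the two curves on which the odds ratio of $s_0$ to $s_1$ equals $4/9$ and $9/4$. Up to an affine change of coordinates this is Example 1 of [16], whose new table is the boundary point $(9/13,1/2)$.

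**Definition 2** *An* elementary signal *is a finite family of functions*
$$w_i(z)=\frac{\lambda_ip_i(z)}{\sum_j\lambda_jp_j(z)},\qquad \lambda_i>0,\quad p_i\in M.$$
*A* signal *is a family $(\alpha_jw^j_i)_{j,i}$, where $w^1,\dots,w^k$ are elementary and the $\alpha_j>0$ sum to one. The set of signals is $W$.*

A signal is an experiment on $Z$ whose outcome has distribution $w(z)=(w_i(z))_i$. A random choice among finitely many signals, with the choice recorded in the outcome, is again a signal.

**Definition 3** *Write $z\sim z'$ if $p(z)/p(z')$ is the same for all $p\in M$, and call the equivalence classes* blocks. *The* block concatenation *$R(L)$ is the set of tables that agree, on each block, with some member of $L$.*

The blocks are the level sets of the minimal sufficient statistic for $M$. There is a single block exactly when $M$ is a singleton. The set $R(L)$ is the Cartesian product of the projections of $L$ on the blocks. When all blocks are singletons, as they are if $M$ has nonempty interior, $R(L)$ is the concatenation of the row sets of $L$ in the sense of [16].

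**Lemma 1**

*(a) The set $\Phi(L)$ consists of the tables*
$$l_z=\sum_iw_i(z)\,l^i_z,\qquad w\in W,\quad l^i\in L.\tag{1}$$
*The induced tables are those obtained from elementary signals.*

*(b) Every signal is constant on blocks. Some signal $w^0$ has $w^0(z)\ne w^0(z')$ whenever $z\not\sim z'$.*

*(c) $L\subseteq\Phi(L)\subseteq R(L)$, and hence $R(\Phi(L))=R(L)$.*

*Proof.* Conditioning $\sum_i\lambda_ip_i(z)l^i(x|z)$ on $Z$ gives (1) with an elementary signal. Convex combinations of such tables correspond to general signals. This proves (a).

If $p(z)=c\,p(z')$ throughout $M$, the factor $c$ cancels in $w_i$. If $z\not\sim z'$, take $p_1,p_2\in M$ with different ratios and $\lambda_1=\lambda_2$. Then $w_1/w_2=p_1/p_2$ takes different values at $z$ and $z'$. A random choice among these signals, one for each such pair, gives $w^0$.

On a block the weights in (1) are constant, so there the table agrees with a convex combination of the $l^i$. This proves (c). QED

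## 3 STABLE SETS AND CONCATENATION

We measure the distance between tables by
$$d(l,l')=\max_z\mathrm{TV}(l_z,l'_z),$$
where TV is total variation distance.

**Theorem 1** *The following are equivalent:*

1. *$L$ is stable.*
2. *The set of products $\{p(z)l(x|z):p\in M,\ l\in L\}$ is convex.*
3. *$L=R(L)$.*

*If they fail, then $\Phi(L)$ has uncountably many vertices outside $L$. The iterates $\Phi^n(L)$ then converge to $R(L)$ at least geometrically in Hausdorff distance, and none of them equals $R(L)$.*

So an unstable set cannot be repaired by adding its unforeseen vertices finitely many times. Its smallest stable superset is $R(L)$. In Example 1 this is the whole square, and it would be the whole square for any nondegenerate interval for $p(z_0)$, however short.

The theorem can also be read as a statement about joint credal sets.

**Corollary 1** *Let $K$ be a compact convex set of distributions for $(X,Z)$ with strictly positive marginals on $Z$. Suppose that $q(Z)\,q'(X|Z)\in K$ for all $q,q'\in K$. Then the set $L$ of conditional tables of $K$ satisfies $L=R(L)$.*

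*Proof.* The set $K$ consists of the products of its marginals with its tables. Fixing one marginal shows that $L$ is compact and convex. Now apply Theorem 1. QED

## 4 EXISTING RESULTS ON SEPARATE SPECIFICATION

Moral and Cano [14] distinguished sets of tables from collections of row sets, and Rocha and Cozman [16] gave the example from which we start. Cozman [5] discusses the conflict between convexity and independence. Antonucci and Zaffalon [1] convert extensive networks into separately specified ones by adding nodes, which does not address the conditionals of the original variables. Miranda and Zaffalon [13] study when a joint model reproduces its marginal and conditional models. Their conditional lower previsions describe one row at a time, so ties between rows do not arise.

In decision theory, separate specification is called rectangularity. Epstein and Schneider [7] derive it from dynamic consistency. Grand-Clément, Si and Wang [8] characterize it through the validity of dynamic programming in robust Markov decision processes. These results start from a requirement on optimal decisions or values. Theorem 1 starts from convexity, and the marginal model determines which rows must separate. We know of no earlier characterization of stable sets, nor of a quantitative version.

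Several of our tools are classical. The hypothesis of Corollary 1 is the variation independence that defines a statistical *cut* [2]. Reading a mixture as a signal is familiar from Bayesian persuasion [10]. The qualitative passage from mixing with nonconstant weights to pasting is close in spirit to Jewett's variant of the Stone–Weierstrass theorem [9]. The constant $I$ below comes from Chernoff's sequential design of experiments [4], and our test follows the guess-and-confirm scheme of Yamamoto and Itoh [18]. The contribution of Section 5 is to show that this testing problem governs the geometry of extensive sets, with a matching example for every $M$.

## 5 THE SIZE OF UNFORESEEN VERTICES

Define
$$\delta(L)=\max_{l\in\Phi(L)}d(l,L),\qquad \rho(L)=\max_{r\in R(L)}d(r,L).$$
The first number measures how far unforeseen tables stray from $L$. The second is the Hausdorff distance from $L$ to its smallest stable superset. By Theorem 1 they vanish together.

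Suppose that $M$ is not a singleton. With KL denoting Kullback–Leibler divergence in nats, put
$$\tau=\sup_{w\in W}\Big(1-\sum_i\min_zw_i(z)\Big),\qquad
I=\min_z\ \sup_{w\in W}\ \min_{z'\not\sim z}\mathrm{KL}\big(w(z)\,\|\,w(z')\big).$$
Both constants depend on $M$ alone, and $w^0$ shows that both are positive. Let $\mu$ be the least probability assigned to any $z$ by any $p\in M$. An elementary signal with $\sum_i\lambda_i=1$ has $\mu\lambda_i\le w_i(z)\le\lambda_i/\mu$. Hence $\tau<1$ and $I<\infty$.

**Theorem 2** *Suppose that $M$ is not a singleton.*

*(a) Every $L$ satisfies $\delta(L)\le\tau\rho(L)$. Equality holds for some polytope $L$ with binary $X$ and $\rho(L)>0$.*

*(b) Let $\Psi(\varepsilon)$ be the supremum of $\rho(L)$ over all finite $X$ and all $L$ with $\delta(L)\le\varepsilon$. Then, as $\varepsilon\to0$,*
$$\Psi(\varepsilon)=(1+o(1))\,\frac{\varepsilon\ln(1/\varepsilon)}{I}.$$
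*The same formula holds if the supremum is restricted to polytopes $L$ with binary $X$.*

The idea behind (b) is that a signal can be used repeatedly, provided we return to $L$ after each use. Each return moves the table by at most $\delta(L)$. Once the signals have identified the block of $Z$, any block concatenation can be imitated. Thus $\delta(L)$ acts as a cost per observation, and $\rho(L)$ is bounded by the risk of a sequential test. The lower bound shows that no argument can do better.

The constants have closed forms when there are two blocks, and in particular for every binary $Z$.

**Proposition 1** *Suppose there are exactly two blocks, and take $z\not\sim z'$. Let $\Gamma$ be the largest value of $p(z)/p(z')$ on $M$ divided by the smallest, and let $\kappa=\ln\Gamma/(\Gamma-1)$. Then*
$$\tau=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad I=\kappa-1-\ln\kappa.$$

*Proof.* The quantities to be maximized are affine under random choice of signals, so elementary signals suffice. For such a signal, $Y_i=w_i(z)/w_i(z')$ has mean one under $w(z')$. It lies in an interval $[u,\Gamma u]$ with $1/\Gamma\le u\le1$. Mixing two members of $M$ with extreme ratios realizes every $u\in(1/\Gamma,1)$, with $Y$ supported on the endpoints.

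We must maximize $E[(1-Y)^+]$ and $E[-\ln Y]$. Both integrands are convex, so the endpoint distribution is best. It gives
$$\frac{(1-u)(\Gamma u-1)}{(\Gamma-1)u}\qquad\text{and}\qquad-\ln u-\kappa\Big(\frac1u-1\Big).$$
These are largest at $u=\Gamma^{-1/2}$ and $u=\kappa$ respectively. Exchanging $z$ and $z'$ leaves $\Gamma$ unchanged. QED

The first expression is Birkhoff's contraction coefficient [3]. The second occurs in the analysis of bounded-range privacy mechanisms [6].

**Example 2** In Example 1 we have $\Gamma=9/4$, so $\tau=1/5$ and $I\approx0.0815$. The diagonal has $\rho=1/2$ and $\delta=1/10$, so it attains the bound in (a). For this marginal model, the largest $\rho$ compatible with $\delta\le\varepsilon$ is asymptotically about $12.3\,\varepsilon\ln(1/\varepsilon)$.

## 6 CONSEQUENCES FOR STRONG EXTENSIONS

Consider a directed acyclic graph on variables $X_1,\dots,X_n$, each with at least two values. Node $X_i$ has parents $\Pi_i$ and a nonempty compact convex set $L_i$ of tables. The *strong extension* is the convex hull of the *products* $\prod_il_i(X_i|\Pi_i)$ with $l_i\in L_i$. The network is *positive* if all its table entries are positive. It is *separately specified* if each $L_i$ is the Cartesian product of its row sets.

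### 6.1 STABLE NETWORKS

Call a positive network *stable* if $q(X_i|\Pi_i)\in L_i$ for every $i$ and every $q$ in its strong extension. Let $M_i$ be the marginal of the strong extension on $\Pi_i$. Define $R_i$ and $\rho_i$ with respect to $M_i$; a root has a single block.

**Theorem 3** *Consider a positive network.*

*(a) It is stable if and only if $L_i=R_i(L_i)$ for all $i$.*

*(b) If every row set has nonempty interior in its simplex, it is stable if and only if it is separately specified.*

*(c) Replacing every $L_i$ by $R_i(L_i)$ changes the unconditional lower and upper probabilities of any event by at most $\sum_i\rho_i(L_i)$.*

For binary variables, the assumption in (b) says only that no probability interval is degenerate. Theorem 2 bounds each term in (c) by the size of the unforeseen tables at that node.

Stability also affects computation. Marginal inference in general extensive chains is NP-hard: absorb each vacuous root into its child in the reduction of Mauá et al. [11, Theorem 3]. Stable chains are easy, even when they have nontrivial blocks.

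**Proposition 2** *Let a positive chain $X_1\to\dots\to X_n$ be given by lists of rational vertices of the $L_i$. Stability can be tested in polynomial time. If the chain is stable, lower and upper probabilities of events for $X_n$ can be computed in polynomial time.*

*Proof.* Let $K(X_t)$ be the marginal credal set of $X_t$. Multiply each vector in a basis for its span by each vertex of $L_{t+1}$, and select from the results a basis for the span of $K(X_{t+1})$, as in [17]. Starting from vertices of $L_1$, all basis vectors are marginals of products of input tables, so they have polynomial size. They determine the blocks. They also determine $\sigma(z)=p(z)/p(B)$ for $z$ in block $B$, which is the same for all $p\in K(X_t)$.

Find the vertices of each block projection of $L_{t+1}$ by linear programming. Stability at this node holds exactly when every concatenation of these vertices is in the input list. Reject if there are more concatenations than listed tables, and otherwise check them all.

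In a stable chain, tables can be optimized block by block. The upper expectation of $f(X_{t+1})$ therefore equals that of $f'(X_t)$, where for $z\in B$
$$f'(z)=\max_{l\in L_{t+1}}\sum_{z'\in B}\sigma(z')\sum_xl(x|z')f(x).$$
Iterate back to $X_1$. Each step adds polynomially many bits to a common denominator. Lower probabilities follow by taking complements. QED

### 6.2 TABLEWISE CONDITIONAL INDEPENDENCE

Let $\mathbf A,\mathbf B,\mathbf C$ be disjoint sets of variables, with $\mathbf A$ and $\mathbf B$ nonempty. Write $L(\mathbf A|\mathbf C)$ for the convex hull of the tables $q(\mathbf A|\mathbf C)$, as $q$ ranges over the strong extension.

Rocha and Cozman consider two definitions of conditional independence. The first, which they adopt, requires the vertices of each set $K(\mathbf A,\mathbf B|\mathbf C=\gamma)$ to factorize. The second requires every row of every vertex of $L(\mathbf A,\mathbf B|\mathbf C)$ to factorize. We call it *tablewise independence*. They show by example that the two differ. We determine when the second follows from the graph.

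**Definition 4** *The set $\mathbf C$* covers *$\mathbf A$ if every node with a directed path to $\mathbf A$ avoiding $\mathbf C$ has all members of $\mathbf C$ as parents. Paths of length zero are included.*

**Theorem 4** *Fix a directed acyclic graph, and consider all positive, separately specified networks on it.*

*(a) The set $L(\mathbf A|\mathbf C)$ is the product of its row sets in all these networks if and only if $\mathbf C$ covers $\mathbf A$.*

*(b) The sets $\mathbf A$ and $\mathbf B$ are tablewise independent given $\mathbf C$ in all these networks if and only if $\mathbf C$ d-separates them and covers $\mathbf A\cup\mathbf B$.*

*When either condition fails, there is a counterexample with binary variables.*

**Example 3** Tablewise independence of $X$ and $Y$ given $Z$ is guaranteed in $X\leftarrow Z\to Y$. It can fail in the Markov equivalent graph $X\to Z\to Y$, and even in the graph with no arcs.

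Call a graph *layered* if its nodes are partitioned into ordered levels, and the parents of each node are exactly the nodes of all earlier levels.

**Corollary 2** *The following are equivalent for a directed acyclic graph: it is layered; in every positive, separately specified network on it, each node is tablewise independent of its nondescendant nonparents given its parents.*

*Proof.* By Theorem 4(b), the second property says that $\Pi_i\subseteq\Pi_j$ whenever $X_j$ is a nondescendant nonparent of $X_i$. Layered graphs satisfy this.

Conversely, assume it. An ancestor $X_j$ of $X_i$ that is not a parent would be an ancestor of some member of $\Pi_i$, which cannot belong to $\Pi_j$. So every ancestor is a parent. Nonadjacent nodes are then nondescendants of each other and have equal parent sets. Nodes with equal parent sets are nonadjacent, and we take these classes as levels. Any two nodes in different classes are adjacent. By acyclicity and equality of parents, all arcs between two classes point the same way, and the classes are linearly ordered. QED

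## 7 CONCLUSION

For finite variables and strictly positive marginals, we have

- characterized the extensive sets without unforeseen vertices as the block concatenations;
- shown that every other set produces uncountably many such vertices;
- compared their size with the distance from block concatenation, with optimal constants in both directions;
- identified the stable positive networks, and the graphs that guarantee tablewise independence.

Example 1 of [16] thus reflects a general rule. If the strong extension is to return its local sets, rows can be tied together only within blocks.

We have not treated marginals with zero probabilities, for which some rows are undefined. We also leave open the complexity of computing $\delta(L)$ from the vertices of $M$ and $L$.

## A PROOFS OF THEOREMS

A *test* is a finite rooted tree. Each internal node carries a signal and has one child for each outcome. Each leaf carries a guess of a block. Given $z$, the test is run by drawing an outcome from $w(z)$ at each node visited. Let $N$ be the number of draws, and let $e_z$ be the probability that the guessed block does not contain $z$.

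**Lemma 2** *Every test satisfies*
$$\rho(L)\le\max_z\big(e_z+\delta(L)\,E_z[N]\big).\tag{2}$$
*If all its leaves have depth $n$, then also $\rho(\Phi^n(L))\le\max_ze_z$.*

*Proof.* Fix $r\in R(L)$. For each block $B$ choose $l^B\in L$ that agrees with $r$ on $B$, and attach it to the leaves that guess $B$. For a subtree $T$, let $l^T_z$ be the expectation, given $z$, of row $z$ of the table at the final leaf. For the whole tree, $\mathrm{TV}(l^T_z,r_z)\le e_z$.

We claim that for each subtree $T$ some $l\in L$ satisfies
$$\mathrm{TV}(l_z,l^T_z)\le\delta(L)\,E_z[N_T]\quad\text{for all }z.$$
This is clear at a leaf. Suppose the root of $T$ carries $w$ and has subtrees $T_i$, for which induction supplies $l^i\in L$. The table with rows $\sum_iw_i(z)l^i_z$ belongs to $\Phi(L)$, so it is within $\delta(L)$ of some $l\in L$. Since $l^T_z=\sum_iw_i(z)l^{T_i}_z$,
$$\mathrm{TV}(l_z,l^T_z)\le\delta(L)+\sum_iw_i(z)\,\delta(L)\,E_z[N_{T_i}]=\delta(L)\,E_z[N_T].$$
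This proves the claim, and (2) follows by the triangle inequality.

If all leaves have depth $n$, repeated use of Lemma 1(a) gives $l^T\in\Phi^n(L)$. Since $R(\Phi^n(L))=R(L)$, the last assertion follows. QED

**Theorem 1** If $L$ is stable, each member of $K(X,Z)$ has its marginal in $M$ and its table in $L$, so it is a product. Conversely, if the products form a convex set, every induced table lies in $L$. Thus 1 and 2 are equivalent. Lemma 1(c) shows that 3 implies 1.

Condition 3 is automatic with one block, so suppose there are $b\ge2$. Draw $n$ times from $w^0$ and guess a block of maximum likelihood. Put
$$\theta=\max_{z\not\sim z'}\sum_i\sqrt{w^0_i(z)\,w^0_i(z')}<1.$$
Markov's inequality, applied to the square root of each likelihood ratio, gives $e_z\le(b-1)\theta^n$. By Lemma 2,
$$\rho(\Phi^n(L))\le(b-1)\theta^n.$$
This proves convergence. If $L$ is stable then $\Phi^n(L)=L$, so $\rho(L)=0$. Hence 1 implies 3.

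Next, suppose a vertex $r$ of $R(L)$ has the form (1). On each block, $r$ is a vertex of the projection of $L$, and the weights are constant and positive. So every $l^i$ agrees with $r$ on every block, and $r\in L$. Consequently $\Phi(L)=R(L)$ implies $L=R(L)$. Applying this to successive iterates shows that an unstable set never reaches $R(L)$.

Finally, let $l$ be a vertex of $\Phi(L)$, written as (1) with an elementary signal. Replace one $\lambda_i$ by $t\lambda_i$. This gives a smooth curve in $\Phi(L)$ through $l$ at $t=1$, whose derivative there has rows
$$w_i(z)\,(l^i_z-l_z).$$
Every linear functional maximized over $\Phi(L)$ at $l$ vanishes on this derivative. If these functionals form a cone with nonempty interior, the derivative is zero and $l=l^i\in L$. So for each vertex outside $L$ the cone has empty interior and, being convex, Lebesgue measure zero.

If $\Phi(L)\ne L$, the functionals whose maximum over $\Phi(L)$ exceeds their maximum over $L$ form a nonempty open set. This set is covered by the cones of the vertices outside $L$. There must therefore be uncountably many such vertices. QED

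**Theorem 2** *Part (a).* Take a table $l$ of the form (1). Put $m_i=\min_zw_i(z)$ and $m=\sum_im_i\ge1-\tau$. If $m=1$ then $l\in L$. Otherwise $l=m\bar l+(1-m)r$, where
$$\bar l=\sum_i\frac{m_i}{m}\,l^i\in L,\qquad r_z=\sum_i\frac{w_i(z)-m_i}{1-m}\,l^i_z.$$
The weights defining $r$ are nonnegative, sum to one and are constant on blocks, so $r\in R(L)$. By convexity, $d(l,L)\le(1-m)\,d(r,L)\le\tau\rho(L)$.

For binary $X$, identify a table with a vector with entries $l_z\in[0,1]$, so that $d$ is the maximum norm. Let $S$ contain one value from each of the $b\ge2$ blocks, and take
$$L=\Big\{l:\sum_{z\in S}l_z\ge1\Big\}.$$
Then $R(L)$ is the whole cube. Adding $1/b$ to all entries and truncating at one moves any table into $L$, and the zero table is at distance $1/b$. So $\rho(L)=1/b$.

Given a signal $w$, let $l^i$ be the indicator vector of a value in $S$ that minimizes $w_i$. The table (1) has $\sum_{z\in S}l_z=m$, so its distance from $L$ is at least $(1-m)/b$. Taking the supremum over $w$ gives $\delta(L)\ge\tau/b$.

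*Part (b), upper bound.* Fix $\eta\in(0,I)$. For each block $B$ choose a signal $w^B$ such that
$$\mathrm{KL}\big(w^B(z)\,\|\,w^B(z')\big)>I-\eta\qquad\text{for }z\in B,\ z'\notin B.$$
Put $a=\ln(1/\varepsilon)$, $n_0=\lceil\sqrt a\,\rceil$ and $n_1=\lceil a/(I-\eta)\rceil$. A *round* has three steps.

1. Draw $n_0$ times from $w^0$, and let $\hat B$ be a block of maximum likelihood.
2. Draw $n_1$ times from $w^{\hat B}$.
3. Accept $\hat B$ if the likelihood of the second sample under $\hat B$ is at least $e^a$ times its likelihood under every other block.

Let $B$ be the true block. As $\varepsilon\to0$, the first step returns $B$ with probability tending to one. Given that it does, the law of large numbers and the inequality $a/n_1\le I-\eta$ show that $B$ is accepted with probability tending to one. So the least probability $s$, over true blocks, that a round ends in acceptance satisfies $s\to1$.

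Given $\hat B\ne B$, the likelihood ratio of $\hat B$ to $B$ in the second sample has mean one. By Markov's inequality, a round accepts a wrong block with probability at most $e^{-a}=\varepsilon$.

Repeat independent rounds until one accepts. Stop with an arbitrary guess after $J$ rounds, where $(1-s)^J\le\varepsilon$. The expected number of rounds is at most $1/s$. Hence
$$E_z[N]\le\frac{n_0+n_1}{s},\qquad e_z\le\frac{\varepsilon}{s}+\varepsilon.$$
The test does not depend on $X$ or $L$. By (2),
$$\Psi(\varepsilon)\le\frac{\varepsilon(n_0+n_1+1)}{s}+\varepsilon=(1+o(1))\,\frac{\varepsilon a}{I-\eta}.$$
Now let $\eta\to0$.

*Part (b), lower bound.* Let $z^*$ attain the outer minimum in the definition of $I$, and let $B^*$ be its block. Consider the vectors
$$\big(\mathrm{KL}(w(z^*)\,\|\,w(z))\big)_{z\notin B^*},\qquad w\in W.$$
They form a convex set, because KL is affine under random choice of signals. This set misses the open orthant where all coordinates exceed $I$. A separating hyperplane gives weights $\beta_z\ge0$, for $z\notin B^*$, that sum to one and satisfy
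$$\sum_z\beta_z\,\mathrm{KL}\big(w(z^*)\,\|\,w(z)\big)\le I\qquad\text{for all }w\in W.\tag{3}$$
Sums weighted by $\beta$ will run over its support.

Put $c=\varepsilon/I$, with $\varepsilon<1$ small enough that $1+c\ln\varepsilon\ge0$. For binary $X$ define
$$g(l)=l_{z^*}+c\sum_z\beta_z\ln l_z,\qquad L=\{l:g(l)\ge0\},$$
where $\ln0=-\infty$. The set $L$ is nonempty, compact and convex.

We first show that $\delta(L)\le\varepsilon$. For a table $l$ of the form (1) and $z$ in the support of $\beta$, Jensen's inequality gives
$$\ln l_z=\ln\sum_iw_i(z^*)\,\frac{w_i(z)}{w_i(z^*)}\,l^i_z\ \ge\ \sum_iw_i(z^*)\ln l^i_z-\mathrm{KL}\big(w(z^*)\,\|\,w(z)\big).$$
Together with (3), this yields
$$g(l)\ge\sum_iw_i(z^*)\,g(l^i)-cI\ge-\varepsilon.$$
Let $l'_z=\min(1,l_z+\varepsilon)$ for all $z$. If $l_{z^*}\le1-\varepsilon$, then $g(l')\ge g(l)+\varepsilon\ge0$. Otherwise $l'_{z^*}=1$, and $g(l')\ge1+c\ln\varepsilon\ge0$. In both cases $l'\in L$, as required.

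We now bound $\rho(L)$. The set $L$ contains the table equal to $0$ on $B^*$ and $1$ elsewhere. It also contains the table equal to $1$ on $B^*$ and $\varepsilon$ elsewhere. So $R(L)$ contains the table $r$ equal to $0$ on $B^*$ and $\varepsilon$ elsewhere.

Let $t=d(r,L)$. Evaluating $g$ at a nearest point of $L$ gives $t+c\ln(\varepsilon+t)\ge0$. Either $t\ge ca$, or $\varepsilon+t\le\varepsilon(1+a/I)$. In both cases
$$\rho(L)\ge t\ge c\,\big(a-\ln(1+a/I)\big)=(1-o(1))\,\frac{\varepsilon\ln(1/\varepsilon)}{I}.$$

To obtain a polytope, run the construction with $\varepsilon-\varepsilon^2$ in place of $\varepsilon$. Choose a polytope $L'\subseteq L$ within Hausdorff distance $\varepsilon^2$ of $L$. Since $\Phi(L')\subseteq\Phi(L)$, we have $\delta(L')\le\delta(L)+\varepsilon^2\le\varepsilon$. Each member of $R(L)$ is within $\varepsilon^2$ of $R(L')$, so $\rho(L')\ge\rho(L)-\varepsilon^2$. QED

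**Theorem 3** The marginal of a product on $(X_i,\Pi_i)$ is $p(\Pi_i)\,l_i(X_i|\Pi_i)$, where $p$ depends only on the tables of the ancestors of $X_i$. These tables are chosen freely of $l_i$. So the marginal of the strong extension on $(X_i,\Pi_i)$ is $\mathrm{CH}\{p\,l:p\in M_i,\ l\in L_i\}$. Theorem 1 now gives (a).

For (b), separate specification implies the condition in (a). Conversely, assume stability and proceed in topological order. Suppose the ancestors of $X_i$ are separately specified. Their tables then range over a set with nonempty interior in the space of all such tables.

If distinct configurations $\pi,\pi'$ of $\Pi_i$ were in one block, some polynomial $p(\pi)-c\,p(\pi')$ in the table entries would vanish on that set. It would therefore vanish for all tables. But deterministic tables can give $\pi$ probability one, a contradiction. So all blocks are singletons, and $L_i$ is separately specified by (a).

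For (c), take $r_i\in R_i(L_i)$ and choose $l_i\in L_i$ within $\rho_i(L_i)$ of it. Couple the two products node by node in topological order. While all earlier values agree, the values at $X_i$ can be made to differ with probability at most $\rho_i(L_i)$. The products are thus within total variation distance $\sum_i\rho_i(L_i)$. Lower and upper probabilities are attained at products, and $L_i\subseteq R_i(L_i)$, so (c) follows. QED

**Theorem 4** We use two facts about d-separation. It implies conditional independence in every Bayesian network on the graph [15]. When it fails, some positive binary Bayesian network on the graph violates the independence [12].

*Sufficiency.* Let $\mathbf D$ be $\mathbf A$ in (a) and $\mathbf A\cup\mathbf B$ in (b). Let $\mathbf U$ consist of the nodes with a directed path to $\mathbf D$ avoiding $\mathbf C$. Their parents lie in $\mathbf U\cup\mathbf C$. Each has all of $\mathbf C$ among its parents, so none is an ancestor of a node in $\mathbf C$.

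For a product $q$, the distribution $q(\mathbf U|\mathbf C=\gamma)$ is therefore the product of the tables of $\mathbf U$ with $\mathbf C$ set to $\gamma$. Different values of $\gamma$ use disjoint sets of rows. Hence the tables $q(\mathbf D|\mathbf C)$ of products form a Cartesian product $\prod_\gamma S_\gamma$ of compact sets.

Row $\gamma$ of the table of any mixture of products lies in $\mathrm{CH}(S_\gamma)$. It follows that
$$L(\mathbf D|\mathbf C)=\prod_\gamma\mathrm{CH}(S_\gamma),$$
which gives (a). Each vertex of this set has row $\gamma$ in $S_\gamma$, and under d-separation such rows factorize. This gives (b).

*Necessity in (b).* If d-separation fails, a precise network is a counterexample. Suppose it holds but covering fails. Then there are a node $U$, a node $C\in\mathbf C$ that is not a parent of $U$, and a directed path from $U$ to $\mathbf A\cup\mathbf B$ avoiding $\mathbf C$. End the path at its first node in $\mathbf A\cup\mathbf B$. By symmetry, assume this node is $A\in\mathbf A$. Choose any $B\in\mathbf B$. It is not on the path, and by d-separation it is not a parent of $U$.

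We first build a binary network with zero entries allowed:

- all rows of $U$ and of $B$ are vacuous;
- each row of $C$ allows $P(C=0)\in[1/4,3/4]$;
- each path node after $U$ copies its predecessor on the path;
- all other nodes are uniform whatever their parents.

Every configuration of $\mathbf C$ has probability at least $4^{-|\mathbf C|}$. Fix configurations $\gamma_0,\gamma_1$ that differ only in having $C=0$ and $C=1$. We claim that every $q$ in the strong extension satisfies
$$q(A=j,\gamma_0)>0\iff q(A=j,\gamma_1)>0\qquad(j=0,1).\tag{4}$$

It suffices to check products. In a full configuration of positive probability, flip $C$. If $B$ is a child of $C$, reset $B$ to a value that has positive probability in its new row. The parents of $U$ and all path values are unchanged. The factors of $C$ and of the uniform nodes are always positive. So the new configuration has positive probability and the same value of $A$, which proves (4).

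Let $q_j$ be the product in which $U=B=j$ surely and every row of $C$ gives $j$ probability $3/4$. Under $\bar q=(q_0+q_1)/2$ we have $A=B$ surely, and
$$\bar q(A=0|\gamma_0)=\tfrac34,\qquad\bar q(A=0|\gamma_1)=\tfrac14.\tag{5}$$

The tables in $L(\mathbf A,\mathbf B|\mathbf C)$ for which $A=B$ surely in every row form a face. This face contains the table of $\bar q$. Each of its vertices is a vertex of $L(\mathbf A,\mathbf B|\mathbf C)$, and so is the table of a member of the strong extension.

Suppose tablewise independence holds. In each row of such a vertex, $A$ and $B$ are independent and equal, so $A$ is constant. By (4), the constant is the same in rows $\gamma_0$ and $\gamma_1$. Thus $P(A=0|\gamma_0)=P(A=0|\gamma_1)$ throughout the face, contradicting (5).

*Necessity in (a).* Use the same construction without the node $B$. If $L(\mathbf A|\mathbf C)$ were the product of its row sets, then $q_0$ and $q_1$ would supply a table with $P(A=0|\gamma_0)=P(A=1|\gamma_1)=1$. These equations define a face, and any vertex of that face contradicts (4).

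*Positivity.* Replace each local distribution $p$ by $(1-t)p+t\,u$, where $u$ is uniform and $t>0$. As $t\to0$, the strong extensions converge in Hausdorff distance. So do the sets $L(\mathbf D|\mathbf C)$, because the probabilities of the configurations of $\mathbf C$ stay bounded below.

Being a Cartesian product is preserved under such limits. Tablewise independence says that the set is the convex hull of its tables with factorizing rows. This too is preserved, by Carathéodory's theorem and the compactness of the set of all such tables. The counterexamples therefore persist for all sufficiently small $t>0$. QED
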